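\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\kcal}{\mathcal{K}}
\newcommand{\ve}{\varepsilon}
\newcommand{\sub}{\underline{\varphi}}
\DeclareMathOperator{\dist}{dist}

\title{Existence and Non-Uniqueness for the\\ Modest Proposal in Every Dimension\\
{\small Deterministic MFG with density constraints on the torus, for $C^2$ data with $0<\rho_0<1$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the deterministic Mean Field Game, proposed by Santambrogio, in which the constraint $\rho\le 1$ produces a pressure whose gradient pushes the agents. We work on a flat torus of any dimension, with any time horizon, a $C^2$ final payoff and a $C^2$ initial density satisfying $0<\rho_0<1$. We prove that equilibria exist: the Hamilton-Jacobi equation holds almost everywhere, and its solution is, at every point, the value function of the agents, the drift being defined on the kinks of the pressure by limits of gradients. As soon as the constraint is active there is a continuum of equilibria. No equilibrium then minimizes the natural global functional or is the limit of the $L^m$ penalizations. Yet, equilibria accumulate at the minimizer, and the energy of their pressure converges to the price of the variational model. Under an additional non-degeneracy condition on the edge of the optimal jam, our solutions are also viscosity solutions in the sense of Ishii.
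\end{abstract}

\section{Introduction}

How do rational agents move in a crowd which cannot be compressed beyond a given density? The answer suggested by Santambrogio in \cite{San} is that they push each other, and that each of them plans his trajectory knowing how he will be pushed. This leads to the system
\begin{equation}\label{MFG}
\begin{cases}\partial_t\varphi+\frac12|\nabla\varphi|^2-\nabla\varphi\cdot\nabla p=0,\\
\partial_t \rho +\nabla\cdot (\rho (\nabla \varphi-\nabla p))=0,\\
\rho\le1,\quad p\geq 0,\quad p(1-\rho)=0,\\
\varphi(T,\cdot)=\Phi,\quad\rho(0,\cdot)=\rho_0.\end{cases}
\end{equation}
Four problems were left open in \cite{San}: existence, uniqueness, the approximation of \eqref{MFG} by games which penalize $\rho^m$, and the optimality of the equilibria for a global functional. Most of the later literature turned to a different, variational, model. To our knowledge, no general existence theorem is available for \eqref{MFG} in dimension $d\ge2$.

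We answer the four questions on the torus, for every $d$ and $T$, when $\Phi$ and $\rho_0$ are $C^2$ and $0<\rho_0<1$, and for the notion of equilibrium described in Section 3. The first answer is positive. The other three are negative whenever the constraint is active.

The obstacle to a proof by compactness is easy to see. In terms of the velocity $v=\nabla\varphi-\nabla p$, the first equation reads $\partial_t\varphi+\frac12|v|^2=\frac12|\nabla p|^2$, while the natural estimates only bound $\nabla p$ in $L^2$. We do not try to exclude oscillations of $\nabla p$: we use them. In the variational model, the agents who end in the saturated region pay a price. We let this region saturate slightly before time $T$, and we let the agents inside push each other so hard that the effort needed to keep one's place replaces the price. A similar substitution, of tolls with queues, is familiar from Vickrey's bottleneck model \cite{Vic}.

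Section 2 recalls the two models and Section 3 contains the theorem. We build the density in Section 4, and the value function and the pressure in Section 5. Section 6 gives an example and lists what we do not know.

\section{About the two existing models}

Throughout the paper $\Omega$ is a flat torus of dimension $d\ge1$, functions on $\Omega$ are identified with periodic functions on $\R^d$, and
\begin{equation}\label{data}
T>0,\qquad \Phi,\rho_0\in C^2(\Omega),\qquad 0<\rho_0<1 .
\end{equation}
The total mass of $\rho_0$ plays no role. We write $z=(t,x)$ and $D=(\partial_t,\nabla)$, while $D^2$ is the Hessian in $x$.

\subsection{The pressure as a drift}

In the crowd model of Maury, Roudneff-Chupin and Santambrogio \cite{MRS}, a desired velocity is replaced with its $L^2$ projection onto the cone
$$adm(\rho)=\Big\{v\;:\;\int v\cdot\nabla q\le0\ \mbox{ for all }q\in H^1\mbox{ with } q\ge0,\ q(1-\rho)=0\Big\}.$$
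The correction is the gradient of a pressure $p$. In \cite{San} the desired velocity becomes an effort $\alpha$, which each agent selects by solving
\begin{equation}\label{control}
\max\Big\{\Phi(y(T))-\int_t^T\frac{|\alpha(s)|^2}2ds\;:\;y'(s)=\alpha(s)-\nabla p(s,y(s)),\ y(t)=x\Big\}.
\end{equation}
As steps towards this game, the equation for $\rho$ with a \emph{given} desired velocity has been studied in \cite{MS}, with diffusion, and in \cite{DM}, for uniqueness.

\subsection{The pressure as a price}

The other model comes from the problem
\begin{equation}\label{var}
\min\Big\{J(\rho,v)=\int_0^T\!\!\int_\Omega\frac{|v|^2}2\rho-\int_\Omega\Phi\rho_T\;:\;\partial_t\rho+\nabla\cdot(\rho v)=0,\ \rho(0)=\rho_0,\ \rho\le1\Big\}.
\end{equation}
Cardaliaguet, M\'esz\'aros and Santambrogio \cite{CMS} showed that its solution is an equilibrium for a game without drift, where a price is charged in the saturated region, and that it is the limit of penalized games. See also \cite{LS} for the regularity of the price and \cite{MSi} for a stationary second order version. Under \eqref{data} the price is only paid at time $T$. We recall this structure, allowing for a variable capacity $1+f$ which will be needed later. Set
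$$\kcal=\big\{f\;:\;\|f\|_{C^{1,1/2}(\Omega)}\le\tfrac12(1-\max\rho_0)\big\},$$
a convex set which is compact for the uniform convergence.

\begin{lemma}\label{lem:opt}
For $f\in\kcal$, the functional $\frac1{2T}W_2^2(\rho_0,\mu)-\int\Phi\,d\mu$ has a unique minimizer among the measures $\mu\le1+f$ with the mass of $\rho_0$. It is characterized by the existence of a periodic function $\bar\psi$ such that $U=\frac12|x|^2-T\bar\psi$ is convex, $(\nabla U^*)_\#\rho_0=\mu$, and
\begin{equation}\label{optcond}
\mu=1+f\ \mbox{ on }\{\Phi>\bar\psi\},\qquad \mu=0\ \mbox{ on }\{\Phi<\bar\psi\}.
\end{equation}
The function $\bar\psi$ is unique. Both $\bar\psi$ (uniformly) and $\mu$ (weakly) depend continuously on $f$.
\end{lemma}

\begin{proof}
The functional is continuous and strictly convex. Since $\rho_0>0$, the Kantorovich potential $\bar\psi$ is unique up to a constant, and the first variation is $\bar\psi-\Phi$ (see \cite[Section 7.2]{OTAM}, and \cite{CE} for the periodic setting). Hence $\mu$ is optimal if and only if it minimizes $\int(\bar\psi-\Phi)d\mu$ under the same constraints, which is \eqref{optcond} for a suitable choice of the constant.

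Because of the mass constraint, \eqref{optcond} forces $\Phi-\bar\psi$ to vanish somewhere. If $\bar\psi$ and $\bar\psi+c$ both satisfied \eqref{optcond}, with $c>0$, the open set $\{0<\Phi-\bar\psi<c\}$ would then be non-empty, and on it $\mu$ would equal both $0$ and $1+f$. Finally, the functions $\bar\psi$ are equi-Lipschitz and equibounded, and all the conditions pass to the limit, which gives continuity.
\end{proof}

Let $L$ be a Lipschitz constant for $\Phi$ and for all the functions $\bar\psi$. We associate with $f$ the \emph{price} $P$, the net payoff $\psi$ and the \emph{free value function} $u$:
$$P=(\Phi-\bar\psi)_+,\qquad\psi=\Phi-P,\qquad u(t,x)=\max_{y\in\R^d}\ \psi(y)-\frac{|x-y|^2}{2(T-t)}.$$
The function $u$ is $L$-Lipschitz in $x$, non-increasing in $t$, and is the viscosity solution of $\partial_tu+\frac12|\nabla u|^2=0$ with $u(T)=\psi$. We call \emph{free trajectories} the segments which are optimal in its definition; their speed is at most $L$. Since $\psi\le\bar\psi$, with equality on the support of $\mu$, the free trajectories issued from $\rho_0$ are those of the optimal transport to $\mu$. Let $\tilde\rho_t$ be their density at time $t$. By \cite{MC},
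\begin{equation}\label{concave}
\tilde\rho^{\,-1/d}\mbox{ is a concave function of time along a.e.\ free trajectory.}
\end{equation}
We mark with a star the objects corresponding to $f=0$, and write $\rho^*$ for the corresponding $\tilde\rho$. By \eqref{concave}, $\rho^*_t<1$ a.e.\ for $t<T$, and $\rho^*$ is the unique optimal density in \eqref{var}.

\section{The equilibria of the MFG system}

The pressure has kinks, so we must say what \eqref{MFG} and \eqref{control} mean. We call $(\rho,\varphi,p)$ an \emph{equilibrium} if it has the following three properties.
\begin{itemize}
\item \emph{Regularity.} The curve $\rho_t$ is weakly continuous, $\varphi$ is continuous on $[0,T]\times\Omega$ and belongs to $W^{1,1}$, $p$ is bounded, and $\nabla\varphi,\nabla p\in L^2$. There are times $0=t_0<t_1<\dots$ tending to $T$ such that $\varphi$ and $p$ are locally Lipschitz in each strip $(t_j,t_{j+1})\times\Omega$. The set $G$ of the points of the strips near which $p$ is $C^1$ is dense.
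\item \emph{Equations.} System \eqref{MFG} holds, the first equation almost everywhere (hence also in the sense of distributions) and the second in the sense of distributions. For a.e.\ $t$, the field $\nabla\varphi-\nabla p$ is the projection of $\nabla\varphi$ onto $adm(\rho_t)$.
\item \emph{Optimality.} Call \emph{limit gradient} at $z$ any limit of $\nabla p(z_n)$ with $G\ni z_n\to z$. Let $\nabla p$ denote any Borel field on the strips which is $0$ where $p=0$ and is a limit gradient elsewhere. Then, for \emph{every} $(t,x)$, the maximum in \eqref{control} among \emph{all} absolutely continuous curves is attained and equals $\varphi(t,x)$. Moreover, $\rho_t$ is the image of $\rho_0$ through optimal trajectories, almost all of which use the effort $\nabla\varphi$.
\end{itemize}
Notice that we do not convexify the drift on the kinks.

One may also ask for a viscosity solution. Let $H_*$ and $H^*$ be the lower and upper semicontinuous envelopes of $H(z,\xi)=\frac12|\xi|^2-\xi\cdot\nabla p(z)$, considered on $G\times\R^d$. Following Ishii \cite{Ish}, we speak of a \emph{viscosity equilibrium} if, in addition, at every point of $(0,T)\times\Omega$ one has $\partial_t\zeta+H_*(z,\nabla\zeta)\le0$ for every $C^1$ function $\zeta$ touching $\varphi$ from below, and $\partial_t\zeta+H^*(z,\nabla\zeta)\ge0$ for every $C^1$ function touching it from above.

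For this stronger notion we need one more assumption. The \emph{edge} $E$ of the optimal jam is obtained by removing from $\{\Phi=\bar\psi_*\}$ the points $x$ where the constraint is clearly slack, that is, those such that
\begin{equation}\label{slack}
P_*=0\mbox{ near }x\qquad\mbox{and}\qquad\rho_0(x-T\nabla\Phi(x))\det(I-TD^2\Phi(x))<1.
\end{equation}
The assumption says that, on the edge, the velocity of the agents and $\nabla\Phi$ are neither zero nor opposite:
\begin{itemize}
\item[(N)] for $x\in E$, no convex combination of $\nabla\Phi(x)$ and of a supergradient of the semiconcave function $\bar\psi_*$ at $x$ vanishes.
\end{itemize}

\begin{theorem}\label{main}
Let $\Omega$ be a flat torus of any dimension and assume \eqref{data}.
\begin{itemize}
\item[(a)] There exists an equilibrium.
\item[(b)] If $P_*\not\equiv0$, then for every small $\gamma>0$ there is a continuum of equilibria, with pairwise different densities, such that $p=0$ for $t<T-\gamma$. As $\gamma\to0$ they satisfy, uniformly,
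$$\sup_tW_2(\rho_t,\rho_t^*)\to0,\qquad J(\rho,\nabla\varphi-\nabla p)\to\min\eqref{var},$$
$$\frac12\int_0^T|\nabla p(t,\cdot)|^2dt\to P_*\quad\mbox{in }L^1(\Omega).$$
\item[(c)] If $P_*\not\equiv0$, no equilibrium solves \eqref{var}, and no equilibrium density is a weak limit, as $m\to\infty$, of the minimizers of $J+\frac1m\int\!\!\int\rho^m$ without density constraint.
\item[(d)] If (N) holds, the equilibria in (a) and (b) can be taken to be viscosity equilibria.
\end{itemize}
\end{theorem}

If $P_*\equiv0$, the unconstrained motion respects the constraint and $(\rho^*,u_*,0)$ is a viscosity equilibrium. From now on we suppose $P_*\not\equiv0$, which is what we mean by an active constraint. Part (c) is easy and we prove it at once.

\begin{proof}[Proof of (c)]
Suppose that an equilibrium has density $\rho^*$. Since $\rho^*<1$ a.e., we have $p=0$ on the strips and the agents solve \eqref{control} without drift. Then $\mu_*$ minimizes $\frac1{2T}W_2^2(\rho_0,\cdot)-\int\Phi$ with no density constraint, so it is concentrated where $\Phi-\bar\psi_*$ is maximal. This is impossible, because $\mu_*=1$ on the non-empty open set $\{0<P_*<\max P_*\}$.

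The penalized minimizers have an energy at most $\min\eqref{var}+C/m$, by comparison with $\rho^*$. Their kinetic energies are thus bounded, and their $L^m$ norms are at most $(Cm)^{1/m}$. Every limit is admissible in \eqref{var} and, by semicontinuity, is $\rho^*$.
\end{proof}

\section{Construction of the crowd}

We look for a jam of the form $\{t>\tau(x)\}$, with $\tau$ close to $T$. Before entering it the agents follow free trajectories, and inside it they move like an incompressible potential flow. Two conditions have to be met together: mass must be conserved across the front $\{t=\tau(x)\}$, and the jam must cover exactly the region where the price is positive. We will build $\tau$ as an infinite staircase, so that the jam is a smooth domain at each time $t<T$.

\subsection{Three preliminary lemmas}

We use the following facts on Alexandrov solutions of the Monge-Amp\`ere equation (see \cite[Section 2]{DF}). A strictly convex solution whose right hand side lies between two positive constants is locally $C^{1,\theta}$ for some $\theta>0$ \cite{Caf2}. It is locally $C^{2,\theta}$ if the right hand side is $C^{0,\theta}$ \cite{Caf1}. The interior estimates depend on the solution only through its Lipschitz constant and its modulus of strict convexity.

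\begin{lemma}\label{lem:reg}
For every compact set $K$ and $\delta>0$ there are $r,M>0$ with this property: if $f\in\kcal$ and $P\ge\delta$ on $K$, then $\|u\|_{C^{3,1/2}}\le M$ and $\Delta u<0$ on $[T-r,T]\times\{\dist(\cdot,K)\le r\}$.
\end{lemma}

\begin{proof}
We have $\int_{\partial U(B)}\rho_0=\mu(B)$ for every Borel set $B\subset\R^d$. Hence, in the sense of Alexandrov, $\det D^2U\le C$ on $\R^d$ and $\det D^2U\ge c>0$ on $A=\{P>0\}$. Since $\mu$ may vanish outside $A$, we recall the argument of Caffarelli \cite{Caf3} which gives strict convexity at $x_0\in A$.

Subtract from $U$ a supporting affine function at $x_0$. The set $\Sigma=\{U=0\}$ is compact, because $U$ grows quadratically. If $\Sigma\ne\{x_0\}$, choose a unit vector $e$ such that $e\cdot(x-x_0)$ has a positive maximum on $\Sigma$, attained at $x_1$. Take $N>{\rm diam}\,\Sigma$ and set
$$U_\epsilon=U-\epsilon\big(N+e\cdot(x-x_0)\big),\qquad Z_\epsilon=\{U_\epsilon<0\}.$$
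The convex sets $Z_\epsilon\supset\Sigma$ converge to $\Sigma$ as $\epsilon\to0$. Their width in the direction $e$ is bounded from below, and $\sup_{Z_\epsilon}e\cdot(x-x_1)\to0$. After normalizing $Z_\epsilon$ by John's lemma, Alexandrov's maximum principle gives $(N\epsilon)^d\le|U_\epsilon(x_1)|^d\le o(1)|Z_\epsilon|^2$. On the other hand, the convex set $x_0+\theta(Z_\epsilon-x_0)$ lies in $A$ for a fixed small $\theta$, and the oscillation of $U_\epsilon$ on it is $O(\epsilon)$. The lower bound on the determinant then gives $|Z_\epsilon|^2\le C\epsilon^d$, a contradiction.

The set of the functions $f$ in the statement is compact, and all of them satisfy $P\ge\delta/2$ on a fixed neighborhood of $K$. Hence the modulus of strict convexity is uniform there. The results recalled above and Schauder's estimates, applied to $\det D^2U=(1+f)/\rho_0(\nabla U)$, bound $\psi=\bar\psi$ in $C^{3,1/2}$ near $K$. The right hand side is at least $(1+\max\rho_0)/(2\max\rho_0)>1$, so the inequality between arithmetic and geometric means gives $\Delta\psi\le-c<0$. For small $T-t$ we have $\nabla u(t,x)=\nabla\psi(y)$, where $y-(T-t)\nabla\psi(y)=x$, and the claim follows from the inverse function theorem.
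\end{proof}

\begin{lemma}\label{lem:kappa}
If (N) holds, there is $\kappa\in(0,1)$ such that, for $f\in\kcal$ with $\|f\|_\infty\le\kappa$,
$$|\nabla\psi+\theta\nabla P|\ge3\kappa\quad\mbox{on }\{0<P\le\kappa\},\quad\mbox{for all }\theta\in[0,1+\kappa].$$
\end{lemma}

\begin{proof}
Otherwise there are $f_n\to0$, $x_n\to x$ and $\theta_n\to\theta\in[0,1]$ with $0<P_n(x_n)\to0$ and $(1-\theta_n)\nabla\bar\psi_n(x_n)+\theta_n\nabla\Phi(x_n)\to0$. Then $\Phi(x)=\bar\psi_*(x)$, and the limit points of $\nabla\bar\psi_n(x_n)$ are supergradients of $\bar\psi_*$ at $x$. By (N), $x$ satisfies \eqref{slack}.

In particular $s_n=\max_BP_n\to0$ for a closed ball $B$ centered at $x$. Let $y_n$ maximize $P_n-\sqrt{s_n}\,|\cdot-x_n|^2$ on $B$. Then $P_n(y_n)>0$, $y_n\to x$, $\nabla P_n(y_n)\to0$ and $D^2P_n(y_n)\le2\sqrt{s_n}I$. At $y_n$ we get
$$1+f_n=\rho_0(\nabla U_n)\det D^2U_n\le\rho_0(\nabla U_n)\det\big(I-TD^2\Phi+2T\sqrt{s_n}I\big),$$
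which contradicts \eqref{slack} in the limit.
\end{proof}

If (N) does not hold we simply set $\kappa=1$.

We call \emph{layer} a smooth function $\omega$ on $\Omega$ with $\min\omega<0$, $\max\omega>1$, and no critical point in the \emph{collar} $\Gamma=\{0\le\omega\le1\}$. For $s\in[0,1]$, let $\mathcal H_sg$ be the harmonic function in $\{\omega>s\}$ with boundary values $g$.

\begin{lemma}\label{lem:harm}
The functions $\mathcal H_sg(x)$ and $\nabla\mathcal H_sg(x)$ are $C^2$ in $(s,x)$ on the set $\{0\le s\le1,\ \omega(x)\ge s\}$, with norms at most $C(\omega)\|g\|_{C^{3,1/4}(\Gamma)}$.
\end{lemma}

\begin{proof}
Let $\Psi_s$ be the flow of a smooth vector field equal to $\nabla\omega/|\nabla\omega|^2$ on $\Gamma$. The function $(\mathcal H_sg)\circ\Psi_s$ solves, in the fixed domain $\{\omega>0\}$, a divergence form elliptic equation with coefficients smooth in $(s,x)$ and boundary datum $g\circ\Psi_s$. The solution operator is bounded on $C^{k,1/8}$ for $k=1,2,3$ \cite[Chapters 6 and 8]{GT}. It depends smoothly on $s$, since it comes from inverting a smooth family of isomorphisms. The datum is of class $C^l$ in $s$ with values in $C^{3-l,1/8}$ for $l=0,1,2$, and so is the solution.
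\end{proof}

\subsection{A jam which fits the price}

Fix $0<\gamma<\min(\kappa^2/18,\,T,\,\max P_*)$ and put $\gamma_j=2^{-j}\gamma$. Fix also a smooth function $\beta$ with $\beta=0$ on $(-\infty,0]$, $\beta=1$ on $[1,\infty)$ and $\beta'>0$ on $(0,1)$.

For $j=1,2,\dots$ we will choose, in this order, a layer $\omega_j$ with collar $\Gamma_j$, a number $\delta_j>0$ (decreasing in $j$) and a number $\ve_j>0$. We write $K_j=\{\omega_j\ge0\}$ and $\eta_j=\beta(\omega_j)$. The layers will be nested: $K_{j-1}\subset\{\omega_j>1\}$, with $K_0=\emptyset$.

\paragraph{A convention on smallness.} We denote by $C_j$ any constant depending only on the data, on $\gamma$, $\kappa$ and on $(\omega_i,\delta_i)_{i\le j}$. For each $j$, finitely many such constants appear in Sections 4 and 5, and they are all known when $\ve_j$ is chosen. We require
\begin{equation}\label{small}
\ve_j\le\ve_{j-1}/2\quad(j\ge2)\qquad\mbox{and}\qquad C_j\ve_j\le2^{-j}\ \mbox{ for all of them.}
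\end{equation}
Enlarging the constants, we may thus suppose a sum $\sum_{i\ge j}C_i\ve_i$ to be smaller than any given quantity of the form $1/C_j$, such as $\gamma$ or $\delta_j/2$. We will do so without further comment.

\paragraph{The balance of mass on the front.} We say that a sequence of amplitudes $a_j\in[0,\ve_j]$ is \emph{compatible} with $f\in\kcal$ if $a_j>0$ implies $P\ge\delta_i/2$ on $K_i$ for all $i\le j$. In this case we set
$$h=\sum_ja_j\eta_j,\qquad\tau=T-h,\qquad g(x)=u(\tau(x),x),$$
$$X(x)=x+h(x)\nabla u(\tau(x),x),\qquad\sigma=1+V\cdot\nabla h .$$
Here $X(x)=x$ where $h=0$. On $\Gamma_j$, $V(x)$ is the gradient at $x$ of $\mathcal H_sg$, for the layer $\omega_j$ and the level $s=\omega_j(x)$. Outside the collars $\nabla h=0$ and $\sigma=1$.

By \eqref{small} we have $h\le\gamma$, $\|h\|_{C^4}\le1$ and $L|\nabla h|\le1/2$, and $h\le2\ve_i$ outside $K_{i-1}$. If $a_j>0$, Lemma \ref{lem:reg} applied to $K_1,\dots,K_j$ bounds $g$ in $C^{3,1/2}$ and $\nabla u(\tau(\cdot),\cdot)$ in $C^{2,1/2}$, near $K_j$, by $C_j$. Together with Lemma \ref{lem:harm}, this gives
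\begin{equation}\label{estX}
\|X-{\rm id}\|_{C^{2,1/2}}+\|\sigma-1\|_{C^{1,1/2}}\le\sum_jC_ja_j .
\end{equation}
Consequently $X$ is a diffeomorphism, and $X_\#\sigma=(\sigma/\det\nabla X)\circ X^{-1}$ belongs to $1+\kcal$. Moreover $X_\#\sigma$ depends continuously, for the uniform norm, on the compatible pair $(f,(a_j))$. Indeed, the contribution of the index $j$ to $X$ and $\sigma$ is $O(C_ja_j)$, and when $a_j$ stays away from $0$ the uniform convergence of $u$ improves, by interpolation, to a $C^{3,1/4}$ convergence on the relevant set.

The equation that we want to solve is
\begin{equation}\label{balance}
X_\#\sigma=1+f.
\end{equation}
Let us explain its meaning. The free trajectory issued from $(0,x)$ meets the graph of $\tau$ exactly once, at a position $Y(x)$, and it ends at $X(Y(x))$. Hence $X_\#Y_\#\rho_0=\mu$. On $\{h=0\}$ we have $X={\rm id}$, $\nabla X=I$ and $\sigma=1$, while $\mu=1+f$ on $\{h>0\}$. Therefore \eqref{balance} implies
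\begin{equation}\label{flux}
Y_\#\rho_0=\sigma\ \mbox{ on }\{h>0\},\qquad Y_\#\rho_0=\mu\ \mbox{ and }\ f=0\ \mbox{ on }\{h=0\}.
\end{equation}
We will see that $\sigma$ is exactly the incoming flux which keeps the jam saturated.

The next lemma is a variant of the monotonicity argument of Lasry and Lions \cite{LL}.

\begin{lemma}\label{lem:uniq}
Given finitely many amplitudes $a_j$, at most one compatible $f$ solves \eqref{balance}.
\end{lemma}

\begin{proof}
Take two solutions and put $k=g^1-g^2$. By dynamic programming,
$$u^i(0,x)=\max_{y\in\R^d}\ g^i(y)-\frac{|x-y|^2}{2\tau(y)},$$
with maximum at $Y^i(x)$. It follows that
\begin{equation}\label{sandwich}
k(Y^2(x))\le u^1(0,x)-u^2(0,x)\le k(Y^1(x)).
\end{equation}
On the other hand, by \eqref{flux},
$$\int\big(k(Y^1)-k(Y^2)\big)\rho_0=\int_{\{h=0\}}(P^2-P^1)(\mu^1-\mu^2)+\int_{\{h>0\}}k\,(V^1-V^2)\cdot\nabla h .$$
The first term on the right is non-positive, since on $\{h=0\}$ we have $\mu^i\le1$ and $P^i(1-\mu^i)=0$. Let $k_r$ be the harmonic function in $\{h>r\}$ with boundary values $k$. By the coarea formula and Green's formula, the second term equals $-\int_0^\infty\!\int_{\{h>r\}}|\nabla k_r|^2\,dx\,dr\le0$.

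So equality holds a.e.\ in \eqref{sandwich}, and $Y^1(x)$ is also a maximizer for $u^2(0,x)$. This gives $\nabla u^1(0,\cdot)=\nabla u^2(0,\cdot)$ a.e., hence $\mu^1=\mu^2$. Since $f^i=\mu^i-1$ on $\{h>0\}$ and $f^i=0$ elsewhere, $f^1=f^2$.
\end{proof}

\begin{proposition}\label{prop:jam}
One can choose $(\omega_j,\delta_j,\ve_j)_{j\ge1}$, nested and satisfying \eqref{small}, and $f\in\kcal$ with $\|f\|_\infty\le\gamma$, in such a way that
\begin{equation}\label{fit}
P\ge\delta_j\ \mbox{ on }K_j,\qquad P<3\gamma_j\ \mbox{ outside }\{\omega_j>1\},
\end{equation}
and that \eqref{balance} holds with $a_j=\ve_j$ for all $j$. In particular $\{h>0\}=\{P>0\}$. Once $\omega_1$ and $\delta_1$ are fixed, $\ve_1$ can be any sufficiently small positive number.
\end{proposition}

\begin{proof}
When $n$ layers have been chosen, define $\mathcal N_n:\kcal\to\kcal$ by $\mathcal N_n(f)=X_\#\sigma-1$, with the compatible amplitudes
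$$a_j=\ve_j\prod_{i\le j}\beta\Big(\frac2{\delta_i}\min_{K_i}P-1\Big)\quad(j\le n),\qquad a_j=0\quad(j>n).$$
This map is continuous, so it has a fixed point by Schauder's theorem. We arrange by induction that the fixed point $f_n$ is unique and that its price satisfies $P_n>\delta_j$ on $K_j$ for all $j\le n$. For $n=0$ this is true, with $f_0=0$.

Suppose it holds for $n-1$. By Sard's theorem there are a layer $\omega_n$ and $\delta_n>0$ with
$$K_{n-1}\cup\{P_{n-1}\ge\gamma_n\}\subset\{\omega_n>1\},\qquad P_{n-1}>\delta_n\ \mbox{ on }K_n .$$
As $\ve_n\to0$, every limit of fixed points of $\mathcal N_n$ is a fixed point of $\mathcal N_{n-1}$, hence is $f_{n-1}$. For all small $\ve_n$, every fixed point $f$ of $\mathcal N_n$ therefore satisfies $P>\delta_j$ on $K_j$ for $j\le n$, and
$$\|f-f_{n-1}\|_\infty+\|P-P_{n-1}\|_\infty\le\gamma_n .$$
All these fixed points have the same amplitudes $a_j=\ve_j$, $j\le n$. By Lemma \ref{lem:uniq} there is only one of them, and the induction goes on.

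The sequence $f_n$ converges to some $f\in\kcal$ with $\|f\|_\infty\le\gamma$ and $\|P-P_{j-1}\|_\infty\le2\gamma_j$. This gives \eqref{fit}, and \eqref{balance} passes to the limit by continuity.
\end{proof}

\subsection{The motion of the agents}

We keep from now on the objects given by Proposition \ref{prop:jam}. Define the times, the jam and its slabs
$$t_j=T-\sum_{i\ge j}\ve_i,\qquad S=\{(t,x):\tau(x)<t<T\},\qquad S^j=S\cap\{t_j<t<t_{j+1}\}.$$
On $\Gamma_j$ we have $\tau=t_{j+1}-\ve_j\eta_j$, and $\tau$ is constant between two collars. For $t_j<t<t_{j+1}$, the section $S_t$ is thus the smooth domain $\{\omega_j>s(t)\}\subset K_j$, where $\beta(s(t))=(t_{j+1}-t)/\ve_j$. The \emph{front} is the part of the graph of $\tau$ where $t<T$, and we call \emph{lateral} the points of the front whose time is none of the $t_j$.

Let $\chi=u$ outside $S$, let $\chi(t,\cdot)$ be harmonic in $S_t$ with boundary values $u(t,\cdot)$, and set $v=\nabla\chi$. On $S^j$ we have $\chi(t,\cdot)=\mathcal H_{s(t)}g$. By Lemma \ref{lem:harm}, Dirichlet's principle and the inequality $\Delta u<0$ of Lemma \ref{lem:reg},
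\begin{equation}\label{v}
\|v(t)\|_{C^2(\overline{S_t})}\le C_j\ \ (t_j<t<t_{j+1}),\qquad\int_\Omega|v(t)|^2\le L^2|\Omega|,\qquad\chi<u\ \mbox{ in }S.
\end{equation}

An agent outside $S$ follows a free trajectory until he meets the front, if he ever does. From then on, or from the beginning if he starts in $S$, he solves $y'=v(t,y)$. At the lateral points of the slab $j$ we have $|v||\nabla\tau|\le C_j\ve_j\le1/2$, so he cannot leave $S$ before time $T$. His kinetic energy is finite by \eqref{small}. We call these curves the \emph{trajectories of the crowd}, and we let $\rho_t$ be the image of $\rho_0$ through them. By construction, $\partial_t\rho+\nabla\cdot(\rho v)=0$.

\begin{lemma}\label{lem:rho}
For a.e.\ $t$, we have $\rho_t=1$ in $S_t$ and $\rho_t<1$ a.e.\ outside $S_t$.
\end{lemma}

\begin{proof}
The space-time field $(1,v)$ is divergence free in $S$. Each of its integral curves in $S$ comes from the front, and its flux through the front is $(1-v\cdot\nabla\tau)\,dx=\sigma\,dx$. By \eqref{flux} this is the distribution of the agents who enter. Hence $\rho=1$ in $S$.

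Free trajectories do not leave $S$ once they are in it, so $\rho=\tilde\rho$ outside $S$. Their flux through the front is $\tilde\rho\,(1+\nabla u\cdot\nabla h)\,dx$, so that
$$\tilde\rho\,(1+\nabla u\cdot\nabla h)=1+v\cdot\nabla h\quad\mbox{on the front,}$$
where $v$ is the trace from inside. When $\nabla h\neq0$, this vector points into $S_t$, where $u-\chi$ is positive, while $u-\chi=0$ on $\partial S_t$. Thus $v\cdot\nabla h\le\nabla u\cdot\nabla h$, and $\tilde\rho\le1$ on the front. The trajectories which never meet the front end in $\{h=0\}$, where $\mu\le1$. Since $\rho_0<1$, \eqref{concave} gives $\tilde\rho<1$ at all earlier times in both cases.
\end{proof}

\section{Construction of the value function and of the pressure}

We need $\nabla\varphi-\nabla p=v$, so we will take $p=\varphi-\chi$. Outside $S$ we take $\varphi=u$ and $p=0$. Inside $S$, the first equation of \eqref{MFG} becomes
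\begin{equation}\label{F}
F[\varphi]:=\partial_t\varphi+v\cdot\nabla\varphi-\tfrac12|\nabla\varphi|^2=0 .
\end{equation}
We must solve it with two boundary conditions, $\varphi=u$ on the front and $\varphi=\Phi$ at time $T$, and with $\varphi\ge\chi$. For smooth solutions this is too much to ask.

\subsection{From strict inequalities to solutions}

The following lemma is a version of the construction by pyramids for implicit equations (see \cite{Cel,DaMa}). The strategy of first finding a strict subsolution is the one used for the Euler equations in \cite{DLS}. The particular choice of slopes \eqref{chain} is what will give the viscosity property. In a minimum or a maximum of several functions, we call \emph{active} at $z$ those which realize it at $z$.

\begin{lemma}\label{lem:pyr}
Let $O\subset S^j$ be open. Let $\sub$ be, locally in $O$, the minimum of finitely many $C^1$ functions $R$, each satisfying $F[R]>0$ where it is active. Then there is $\hat\varphi$, with $\sub\le\hat\varphi\le\sub+\dist(\cdot,\partial O)$, which is locally the minimum of finitely many \emph{pyramids} $\max(w_1,\dots,w_N)$, where the $w_i$ are $C^1$ solutions of \eqref{F}.

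If in addition $\nabla R\ne0$ wherever $R$ is active, we can require in each pyramid
\begin{equation}\label{chain}
\nabla w_i\cdot\nabla w_k>|\nabla w_i|^2\qquad\mbox{for }i<k .
\end{equation}

A pyramid defined at $z$ is built from a function $R$ active at a point $z_0$ with $|z-z_0|\le\dist(z,\partial O)$. Its slopes $|Dw_i|$ are bounded in terms of upper bounds for $|DR(z_0)|$ and $|v(z_0)|$ and, when \eqref{chain} is required, for $1/|\nabla R(z_0)|$.
\end{lemma}

\begin{proof}
Let $R$ be active at $z_0$, and put $\xi=\nabla R(z_0)$ and $b=\partial_tR(z_0)+v(z_0)\cdot\xi$, so that $b>\frac12|\xi|^2$. We first find vectors $\xi_i$ such that $(b,\xi)$ is interior to the convex hull of the points $(\frac12|\xi_i|^2,\xi_i)$. In general we may take $\xi$ and the $2d$ vectors $\xi\pm(1+\sqrt{2b})e_k$, where $(e_k)$ is an orthonormal basis.

To obtain \eqref{chain}, choose the basis with $e_1=\xi/|\xi|$ and start from
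$$\xi_1=\xi/2,\qquad\xi_2=\xi,\qquad\xi_3=(2+4b/|\xi|^2)\,\xi .$$
The point $(b,\xi)$ is in the relative interior of the corresponding triangle. Then add $2(d-1)$ vectors with directions $e_1\pm e_k/2$, $k\ge2$, each twice as long as the previous one. This makes $(b,\xi)$ interior. The cosine of the angle between any two of our vectors is at least $3/5$, hence $\xi_i\cdot\xi_k\ge\frac65|\xi_i|^2$ for $i<k$.

The method of characteristics gives $C^1$ solutions $w_i$ of \eqref{F} near $z_0$ with $\nabla w_i(z_0)=\xi_i$. Then $DR(z_0)$ is interior to the convex hull of the $Dw_i(z_0)$. On a small ball $B=B(z_0,2r)$ we therefore have, for some $c>0$,
$$\max_i\big[(w_i-R)(z')-(w_i-R)(z)\big]\ge c|z'-z|\qquad(z,z'\in B).$$
We do this for every $R$ active at $z_0$. We take $r\le\dist(z_0,\partial O)/4$ so small that no other function is active in $B$, that $|Dw_i|\le|Dw_i(z_0)|+1$ in $B$, and that \eqref{chain} persists in $B$ when required. For $z\in\overline B(z_0,r)$, using the family of a function active at $z$, define on $B$ the pyramid
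$$W_z=\sub(z)+\max_i\,(w_i-w_i(z)).$$
It satisfies $W_z(z)=\sub(z)$ and $W_z\ge\sub+c|\cdot-z|$.

Cover each compact shell $\{2^{-k-1}\le\dist(\cdot,\partial O)\le2^{-k}\}$ of $O$ with finitely many balls $B(z_l,r_l)$ of this kind, centered in the shell. The doubled balls form a locally finite family in $O$. So there is a continuous function $\vartheta$ with $0<\vartheta\le\dist(\cdot,\partial O)$ and $\vartheta<c_lr_l/2$ on each $B(z_l,2r_l)$. For each $l$, select finitely many pyramids $W_z$ attached to that ball such that the open sets $\{W_z<\sub+\vartheta\}$ cover $\overline B(z_l,r_l)$. At each point, let $\hat\varphi$ be the minimum of the selected pyramids which are defined there. Then $\sub\le\hat\varphi<\sub+\vartheta$. A pyramid exceeds $\sub+\vartheta$ near the boundary of its ball, so it is not active there, and $\hat\varphi$ has the announced local form.
\end{proof}

\subsection{Charging the price}

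We use three kinds of functions: an exact solution $w$ which carries the final condition, a function $R$ which rises from $u$ to above $w$, and a family which takes care of the time $t_1$.

\paragraph{The final condition.} On each strip with $j\ge1$, extend the restriction of $v$ to $S^j$ into a field $\bar v$ with $\|\bar v(t)\|_{C^2(\Omega)}\le C_j$; it is enough to extend the $C^2$ function of $(s,x)$ given by Lemma \ref{lem:harm}. The integral $\int_{t_1}^T(1+\|\bar v(t)\|_{C^2})dt$ is as small as we want. Hence the characteristics
$$y'=\bar v-\xi,\qquad\xi'=-(\nabla\bar v)^{\rm T}\xi,\qquad\xi(T)=\nabla\Phi(y(T))$$
define diffeomorphisms $y(T)\mapsto y(t)$ for $t\in[t_1,T]$. They give a continuous function $w$ on $[t_1,T]\times\Omega$, of class $C^1$ in each strip, with $w(T)=\Phi$, $|\nabla w|\le L+1$ and $F[w]=0$ in each $S^j$. For $t\ge t_j$ we have
\begin{equation}\label{w}
|w-\Phi|+|u-\psi|\le\sum_{i\ge j}C_i\ve_i\le\delta_j/2 .
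\end{equation}
By \eqref{fit}, $w>u$ on the closure of $S^j$.

\paragraph{The rising function.} Let $\lambda(t)=\lambda_j>0$ on $(t_j,t_{j+1})$. Let $\ell(t)$ be the decreasing, piecewise affine function with $\ell(t_j)=6\gamma_j$. On $S$ we set $R=u+R'+R''$, where
$$R'(t,x)=\int_{\tau(x)}^t\lambda(s)\,ds,\qquad R''(t,x)=(1+\kappa)\int_0^{P(x)}\beta\Big(\frac r{\ell(t)}-1\Big)dr .$$
These functions are $C^1$ in each $S^j$, with
$$\partial_tR'=\lambda_j,\qquad\nabla R'=\sum_i\lambda_i\ve_i\nabla\eta_i,\qquad\partial_tR''\ge0,\qquad\nabla R''=\theta\nabla P,$$
where $0\le\theta\le1+\kappa$. As long as $|\nabla R'|\le\kappa$, we have $|\nabla R|\le5L+1$. By \eqref{v} we can then choose $\lambda_j$, of the form $C_j$, so that $F[R]\ge1$ in $S^j$. With this choice, $|\nabla R'|\le\kappa$ does follow from \eqref{small}.

A point of the front with $t_j<t\le t_{j+1}$ lies outside $\{\omega_j>1\}$, so $P<3\gamma_j\le\ell(t)$ there. Hence
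\begin{equation}\label{Rfront}
R=u+R'\quad\mbox{near every point of the front with }t>t_1 .
\end{equation}
Applying \eqref{fit} on $\Gamma_j$ we see that $\delta_j<3\gamma_j$. Since $R''\ge(1+\kappa)(P-2\ell)$, \eqref{w} gives
\begin{equation}\label{Rw}
R-w\ge\kappa P-5\ell\quad\mbox{in }S .
\end{equation}
Where $R<w+\ell$ we thus have $0<P<6\ell/\kappa\le18\gamma/\kappa\le\kappa$. Moreover $|\nabla u-\nabla\psi|\le C_j\ve_j\le\kappa$ in $S^j$. Under (N), Lemma \ref{lem:kappa} then yields
\begin{equation}\label{nocrit}
|\nabla R|\ge\kappa\quad\mbox{where }R<w+\ell .
\end{equation}

\paragraph{The time $t_1$.} The function $u_1=u(t_1,\cdot)$ is $C^2$ and strictly superharmonic near $K_1$. By Hopf's lemma, for small $r$ and $x\in K_1$, its gradient does not vanish at its minimum points on the sphere $\partial B(x,r)$. By compactness, the same holds for its minimum points on $x+E_r$, for all $x\in K_1$, if $E_r$ is a sufficiently fine finite subset of $\partial B(0,r)$. Take small radii $r_k\to0$ and set
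$$R_{k,e}(t,x)=u_1(x+e)+2Lr_k+\Lambda_k(t-t_1),\qquad e\in E_{r_k}.$$
We choose $\Lambda_k\to\infty$ so large that $F[R_{k,e}]>0$ in $S^1$ and $R_{k,e}>w+\ell$ for $t\ge t_2$. Notice that $R_{k,e}\ge u+Lr_k$ for $t\ge t_1$, and that $R_{k,e}\le u_1+3Lr_k$ at $t=t_1$.

\paragraph{Definition of $\varphi$.} On $S$, set
$$\sub=\min\Big(R,\ \inf_{k,e}R_{k,e}\Big),\qquad O_j=S^j\cap\{\sub<w+\ell\}.$$
The minimum is locally finite for $t>t_1$, and $\sub>u$. Moreover $\sub$ tends to $u$ at every point of the front: this is due to \eqref{Rfront} for $t>t_1$, and to the functions $R_{k,e}$ for $t=t_1$.

Lemma \ref{lem:pyr} applies in each $O_j$ and provides $\hat\varphi$. Under (N) we require \eqref{chain}, which is allowed by \eqref{nocrit} and by the choice of the sets $E_r$. We define $\varphi(T,\cdot)=\Phi$ and, for $t<T$,
$$\varphi=\begin{cases}u&\mbox{outside }S,\\ \min(\hat\varphi,w)&\mbox{in each }O_j,\\ \min(\sub,w)&\mbox{in the rest of }S,\end{cases}\qquad\qquad p=\varphi-\chi .$$

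\subsection{Proof of (a) and (b)}

\paragraph{Regularity.} In $S^j$ we have $0\le\varphi-\min(\sub,w)\le\dist(\cdot,\partial S^j)$. Hence $\varphi$ is continuous across the times $t_j$ and across the front. Consider now a point $(T,x)$. If $P(x)>0$, then \eqref{Rw} shows that $\varphi=w$ near it. If $P(x)=0$, we use $u\le\varphi\le\max(u,w)$, where both bounds tend to $\Phi(x)$. So $\varphi$ is continuous on $[0,T]\times\Omega$.

Near the points of $S^j\setminus O_j$ we have $\varphi=w$. Everywhere in $S^j$, $\varphi$ is therefore locally a minimum of finitely many pyramids, $w$ being a pyramid with one face. In particular it is locally a continuous selection among finitely many $C^1$ solutions $w_i$ of \eqref{F}. The union of the interiors of the sets $\{\varphi=w_i\}$ is dense, so $G$ is dense, and every limit gradient at $z\in S^j$ has the form
\begin{equation}\label{limgrad}
\nabla w_i(z)-v(z),\qquad\mbox{with }w_i(z)=\varphi(z).
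\end{equation}
Since $D\varphi=Dw_i$ a.e.\ on $\{\varphi=w_i\}$, at almost every point the true gradient of $p$ is the only limit gradient.

Near a lateral point of the slab $j$ we have $\sub=u+R'$. The last statement of Lemma \ref{lem:pyr}, with \eqref{nocrit} when \eqref{chain} is required, gives
\begin{equation}\label{lateral}
|D\varphi|+|\nabla p|\le C_j\quad\mbox{near the lateral points of the slab }j.
\end{equation}
Thus $\varphi$ and $p$ are locally Lipschitz in each strip. They are bounded, since $\chi$ is.

\paragraph{Equations.} In $S$ we have $\varphi>u>\chi$, so $p>0$ in $S$, and $p=0$ outside. By Lemma \ref{lem:rho}, $\rho\le1$ and $p(1-\rho)=0$. The test pressures in the definition of $adm(\rho_t)$ belong to $H^1_0(S_t)$, where $\chi$ is harmonic. Hence $v$ is orthogonal to their gradients, among which is $\nabla p$, and $v$ is the projection of $\nabla\varphi=v+\nabla p$.

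The Hamilton-Jacobi equation holds a.e.\ by construction, and can be written $\partial_t\varphi=\frac12|\nabla p|^2-\frac12|v|^2$. Integrate it on compact subintervals of the strips. By the continuity of $\varphi$ and monotone convergence we get, for a.e.\ $x$,
\begin{equation}\label{energy}
\frac12\int_0^T|\nabla p(t,x)|^2dt=\Phi(x)-u(t_1,x)+\frac12\int_{t_1}^T|v(t,x)|^2dt .
\end{equation}
With \eqref{v}, this gives $\nabla p,\nabla\varphi\in L^2$, and then $\varphi\in W^{1,1}$.

\paragraph{Optimality.} Let $y$ be an absolutely continuous curve with $y(t)=x$, and let $\alpha=y'+\nabla p(s,y)$. The function $s\mapsto\varphi(s,y(s))$ is locally absolutely continuous in each strip. Recall that two such functions have the same derivative a.e.\ on the set where they coincide. For a.e.\ $s$ such that $(s,y(s))\notin S$, we have $\alpha=y'$ and
$$\frac d{ds}\varphi(s,y(s))=\frac d{ds}u(s,y(s))\le\frac{|\alpha|^2}2 ,$$
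with equality along free trajectories. For a.e.\ $s$ such that $(s,y(s))\in S$, we may differentiate any function $w_i$ equal to $\varphi$ at that point. We choose the one which gives $\nabla p$ in \eqref{limgrad}. Then $\alpha=y'-v+\nabla w_i$ and, by \eqref{F},
$$\frac d{ds}\varphi(s,y(s))=\frac{|\nabla w_i|^2}2+\nabla w_i\cdot(y'-v)=\frac{|\alpha|^2}2-\frac{|y'-v|^2}2 .$$
Integrating, and using the continuity of $\varphi$ at the times $t_j$ and $T$, we obtain
$$\Phi(y(T))-\int_t^T\frac{|\alpha|^2}2\,ds\le\varphi(t,x).$$
Equality holds along the trajectories of the crowd, and one of them starts from every point. Since $\rho$ is absolutely continuous, almost all those issued from $\rho_0$ use the effort $v+\nabla p=\nabla\varphi$. So $(\rho,\varphi,p)$ is an equilibrium, and (a) is proven.

\paragraph{Multiplicity and limit.} By Lemma \ref{lem:rho}, the density determines $\tau$, whose oscillation on $\Gamma_1$ is $\ve_1$. Letting $\ve_1$ vary in an interval, we get a continuum of different densities. All of them have $p=0$ before $t_1\ge T-\gamma$.

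As $\gamma\to0$ we have $f\to0$, hence $P\to P_*$ uniformly and $\mu\to\mu_*$. The geodesic from $\rho_0$ to $\mu_*$ is unique, so $\tilde\rho\to\rho^*$ uniformly for $W_2$. We also have $\rho=\tilde\rho$ up to time $T-\gamma$, and the kinetic energy is bounded at each time by \eqref{v}. This gives the convergence of $\rho$ and of $J$. Finally, the right hand side of \eqref{energy} differs from $P$ by $O(\gamma)$ in $L^1$. This proves (b).\qed

\subsection{Proof of (d)}

Suppose that $\zeta$ touches $\varphi$ from above at $z=(t,x)$, and follow an optimal trajectory from $z$. We get $\zeta(s,y(s))-\zeta(z)\ge\frac12\int_t^s|\alpha|^2$. So, at times of the strips arbitrarily close to $t$,
$$0\le\partial_t\zeta+\nabla\zeta\cdot(\alpha-\nabla p)-\tfrac12|\alpha|^2\le\partial_t\zeta+\tfrac12|\nabla\zeta|^2-\nabla\zeta\cdot\nabla p .$$
The values of $\nabla p$ are limit gradients, including the value $0$ outside $S$. Hence $\partial_t\zeta+H^*(z,\nabla\zeta)\ge0$.

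Suppose now that $\zeta$ touches $\varphi$ from below at $z$, strictly without loss of generality, and write $D\zeta(z)=(a,\xi)$. If $z\notin\overline S$, then $\varphi=u$ and $p=0$ near $z$, and there is nothing to prove. Three cases remain.

\paragraph{Inside a slab.} The function $\zeta$ touches from below every pyramid which is active at $z$. Fix one of them, let $\xi_i=\nabla w_i(z)$ be the gradients of its active faces, and let $k$ be the largest of their indices. Since $(a,\xi)$ is a convex combination of the $Dw_i(z)$, there are weights $\theta_i$ with $\xi=\sum\theta_i\xi_i$ and $a+v\cdot\xi=\frac12\sum\theta_i|\xi_i|^2$. By \eqref{chain} and convexity,
$$\xi\cdot\xi_k\ge\sum\theta_i|\xi_i|^2\ge a+v\cdot\xi+\tfrac12|\xi|^2 .$$
The right hand side is thus a lower bound for the derivative of every active pyramid in the direction $(0,\xi)$, hence for that of $\varphi$. A directional derivative of a Lipschitz function does not exceed the essential upper limit of the same derivative at nearby points. So there is a limit gradient $q$ of $p$ at $z$ with
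\begin{equation}\label{visc}
a+\tfrac12|\xi|^2-\xi\cdot q\le0 .
\end{equation}

\paragraph{At a lateral point.} The function $\varphi-\zeta+\epsilon/(t-\tau(x))$ has local minimum points $z_\epsilon\in S^j$ which tend to $z$ as $\epsilon\to0$. Write $D\zeta(z_\epsilon)=(a_\epsilon,\xi_\epsilon)$. At $z_\epsilon$, \eqref{visc} holds for a pair $(a_\epsilon+\theta,\,\xi_\epsilon-\theta\nabla\tau)$ with $\theta>0$. This reads
$$\Big(a_\epsilon+\tfrac12|\xi_\epsilon|^2-\xi_\epsilon\cdot q_\epsilon\Big)+\theta\big(1-\nabla\tau\cdot(\xi_\epsilon-q_\epsilon)\big)+\tfrac12\theta^2|\nabla\tau|^2\le0 .$$
By \eqref{lateral} we have $|\xi_\epsilon|+|q_\epsilon|\le C_j$ for small $\epsilon$, while $|\nabla\tau|\le C_j\ve_j$ near $z$. The last two terms are then non-negative. Dropping them and letting $\epsilon\to0$ gives $a+H_*(z,\xi)\le0$.

\paragraph{At a time $t_j$.} We argue in the same way with the penalization $\epsilon/(t-t_j)$ on the strip $(t_j,t_{j+1})\times\Omega$, where the inequality is now known at every point. The penalization only adds a positive term to $a_\epsilon$, and we conclude by the lower semicontinuity of $H_*$.\qed

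\section{An example and what remains open}

\subsection{An example with a flat crowd}

Let us check that the assumptions of (b) and (d) can hold together, in every dimension. Take $\Omega=\R^d/(2\pi\mathbb Z)^d$, $\rho_0\equiv c$ and $\Phi=k\cos x_1$, with
$$\frac12<c<1,\qquad\frac{1-c}c<kT<1 .$$
Let $b\in(0,\pi)$ solve $\frac{\sin b}b=\frac{1-c}{ckT}$, and set
$$\bar\psi_*=k\cos b+\frac{1-c}{2cT}(b^2-x_1^2)\ \mbox{ for }|x_1|\le b,\qquad\bar\psi_*=\Phi\ \mbox{ for }b\le|x_1|\le\pi .$$
This function is $C^1$ and the corresponding $U$ is convex. The density $c\det D^2U$ equals $1$ for $|x_1|<b$, where $\Phi>\bar\psi_*$. Elsewhere it equals $c(1+kT\cos x_1)$, which is smaller than $1$ because $\cos b<\frac{\sin b}b$. By Lemma \ref{lem:opt} we have found the optimum, and $P_*\not\equiv0$.

The edge is $\{|x_1|=b\}$, where $\nabla\bar\psi_*=\nabla\Phi\ne0$, so (N) holds. These analytic data therefore admit a continuum of viscosity equilibria. Non-uniqueness is thus not only an effect of reading the Hamilton-Jacobi equation almost everywhere.

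\subsection{Some open questions}

\paragraph{Can (N) be removed from part (d)?} Without it our pressures may have valleys, in which an agent who makes no effort has no solution to his state equation. A convexified drift would let him rest there for free. Property \eqref{chain} excludes such valleys, but we can only enforce it where $\nabla R\neq0$.

\paragraph{What about other data?} We used $\rho_0>0$ for the regularity of the transport, and $\rho_0<1$ to know that the free flow is compressive where the price is positive. Initial densities with vacuum or with a saturated region, such as the one in the example of \cite{San}, are not covered. Neither are domains with a boundary.

\paragraph{Which equilibrium should be selected?} Ours are sustained by a self-fulfilling belief: everybody pushes hard because everybody else does. By (b), the agents waste in effort about the amount that they would pay in the variational model. We do not know whether any of these equilibria is a limit of games with a small noise, or of games with finitely many players.

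\begin{thebibliography}{99}

\bibitem{Caf1} L. A. Caffarelli, Interior $W^{2,p}$ estimates for solutions of the Monge-Amp\`ere equation, \emph{Ann. of Math.} 131 (1990), 135--150.

\bibitem{Caf2} L. A. Caffarelli, Some regularity properties of solutions of Monge Amp\`ere equation, \emph{Comm. Pure Appl. Math.} 44 (1991), 965--969.

\bibitem{Caf3} L. A. Caffarelli, The regularity of mappings with a convex potential, \emph{J. Amer. Math. Soc.} 5 (1992), 99--104.

\bibitem{CMS} P. Cardaliaguet, A. R. M\'esz\'aros and F. Santambrogio, First order Mean Field Games with density constraints: pressure equals price, \emph{SIAM J. Control Optim.} 54 (2016), 2672--2709.

\bibitem{Cel} A. Cellina, On minima of a functional of the gradient: sufficient conditions, \emph{Nonlinear Anal.} 20 (1993), 343--347.

\bibitem{CE} D. Cordero-Erausquin, Sur le transport de mesures p\'eriodiques, \emph{C. R. Acad. Sci. Paris S\'er. I} 329 (1999), 199--202.

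\bibitem{DaMa} B. Dacorogna and P. Marcellini, \emph{Implicit Partial Differential Equations}, Birkh\"auser, 1999.

\bibitem{DLS} C. De Lellis and L. Sz\'ekelyhidi Jr., The Euler equations as a differential inclusion, \emph{Ann. of Math.} 170 (2009), 1417--1436.

\bibitem{DF} G. De Philippis and A. Figalli, The Monge-Amp\`ere equation and its link to optimal transportation, \emph{Bull. Amer. Math. Soc.} 51 (2014), 527--580.

\bibitem{DM} S. Di Marino and A. R. M\'esz\'aros, Uniqueness issues for evolution equations with density constraints, \emph{Math. Models Methods Appl. Sci.} 26 (2016), 1761--1783.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{Ish} H. Ishii, Hamilton-Jacobi equations with discontinuous Hamiltonians on arbitrary open sets, \emph{Bull. Fac. Sci. Engrg. Chuo Univ.} 28 (1985), 33--77.

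\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007), 229--260.

\bibitem{LS} H. Lavenant and F. Santambrogio, New estimates on the regularity of the pressure in density-constrained Mean Field Games, \emph{J. Lond. Math. Soc.} 100 (2019), 644--667.

\bibitem{MRS} B. Maury, A. Roudneff-Chupin and F. Santambrogio, A macroscopic crowd motion model of gradient flow type, \emph{Math. Models Methods Appl. Sci.} 20 (2010), 1787--1821.

\bibitem{MC} R. J. McCann, A convexity principle for interacting gases, \emph{Adv. Math.} 128 (1997), 153--179.

\bibitem{MS} A. R. M\'esz\'aros and F. Santambrogio, Advection-diffusion equations with density constraints, \emph{Anal. PDE} 9 (2016), 615--644.

\bibitem{MSi} A. R. M\'esz\'aros and F. J. Silva, A variational approach to second order mean field games with density constraints: the stationary case, \emph{J. Math. Pures Appl.} 104 (2015), 1135--1159.

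\bibitem{San} F. Santambrogio, A modest proposal for MFG with density constraints, \emph{Netw. Heterog. Media} 7 (2012), 337--347; arXiv:1111.0652.

\bibitem{OTAM} F. Santambrogio, \emph{Optimal Transport for Applied Mathematicians}, Birkh\"auser, 2015.

\bibitem{Vic} W. S. Vickrey, Congestion theory and transport investment, \emph{Amer. Econ. Rev.} 59 (1969), 251--260.

\end{thebibliography}

\end{document}
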